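\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Efficiency Loss from Time-Varying Bids\\ for Delay Constrained QoS in Wireless}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much utility the weighted transmission (WT) policy of Hou and Kumar can lose when clients choose the timing of their bids. WT ranks $N$ delay constrained wireless clients by accumulated service divided by current bid. With price-taking clients, positive fixed points of the associated bidding game are known to maximize the total utility. We let strategic clients, with long-term average payoffs and concave utilities that vanish at zero, change their bids in every period.

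We construct exact Nash equilibria whose efficiency tends to zero as $N$ grows. These equilibria are stationary: each client draws the ratio of its bid to its average service from a fixed distribution, given a public signal. For every fixed period length, we prove that the worst-case efficiency of stationary equilibria is $(2+o(1))/\sqrt N$, and we give instances in which all of them have efficiency $O(1/\sqrt N)$. For a wider class of plays, which includes all open-loop equilibria, we prove a guarantee of $1/(8\sqrt N)$ and give instances in which none exceeds $O(N^{-1/4})$. Finally, we show that ranking clients by their accumulated payments restores the intended allocation whenever average payments converge to positive constants.
\end{abstract}

\section{Introduction}
\label{section:introduction}

We study an access point (AP) that sells service time to wireless clients with hard deadlines and unreliable channels. Hou and Kumar \cite{HK10} have proposed a solution with two components. One is a bidding game, in which each client announces and pays an amount $\rho_n$ per period. The other is the weighted transmission (WT) policy, which gives priority to clients with small $u_n/\rho_n$, where $u_n$ counts the time slots spent on client $n$ so far. For fixed bids, WT converges to the weighted proportionally fair allocation without any knowledge of the channels. If clients take prices as given, a positive fixed point of the game maximizes the total utility.

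The two components are analyzed separately in \cite{HK10}, as if bids stayed fixed until the scheduler converged. In operation they run together, and the simulations in \cite{HK10} update the bids every ten periods. We ask how much of the guarantee can be extended to clients that exploit this. One might expect a constant fraction. When a period has one slot and bids are constant, the game is Kelly's game on a single link, whose Nash equilibria achieve at least $3/4$ of the optimum \cite{JT04}.

We show that no constant fraction survives. WT remembers past service but not past bids, so a client needs a high bid only in the periods in which it hopes to be served. To double its service, it must bid twice as much and twice as often. Its payment is then quadratic in its service, which pushes the clients toward similar shares even when their utilities are very different.

We have four results. In all of them payoffs are long-term averages, and asymptotic statements are for a fixed period length $\tau$.

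First, we construct exact Nash equilibria, against arbitrary history-dependent deviations, in which service is proportional to marginal utility. For every $\tau$ and $N\geq(\tau+1)^2$, there are instances in which their efficiency is arbitrarily close to $2/(1+\sqrt N)$. With one slot per period and $100$ clients, the efficiency is $2/11$. The construction remains an equilibrium if bids may change only every $L$ periods, for any fixed $L$. It remains an approximate equilibrium if the AP slowly forgets old service.

Second, we prove that the construction is asymptotically the worst possible among stationary equilibria, including the constant $2$. The bound allows heterogeneous channels and general concave utilities that vanish at zero. Moreover, every stationary equilibrium of our example has efficiency $O(1/\sqrt N)$.

Third, we drop stationarity. We assume only that no client gains by switching a fixed bid on and off at random, when the others do not retaliate. The worst-case efficiency is still $\Theta(1/\sqrt N)$, and there are instances in which every such play has efficiency $O(N^{-1/4})$.

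Fourth, we show that the timing of bids ceases to matter if WT uses the average of all past bids, provided that these averages converge to positive constants.

Section \ref{section:related} discusses earlier work, and Section \ref{section:model} defines the game. Sections \ref{section:example} to \ref{section:repair} prove the four results in order. Section \ref{section:conclusion} concludes.

\section{Related Work}
\label{section:related}

Hou, Borkar, and Kumar \cite{HBK09} have introduced the QoS model and characterized its feasible region. Hou and Kumar \cite{HK10} have applied the decomposition of Kelly \cite{K97} to this model and proposed WT. Our results do not contradict their theorems, which concern fixed bids and price-taking clients. The same authors have later designed a truthful auction with a different payment rule \cite{HK10b}.

There is a large literature on strategic bidding in Kelly's mechanism. Johari and Tsitsiklis \cite{JT04} have proved the bound $3/4$ for Nash equilibria, and we use their linearization of utilities. Syrgkanis and Tardos \cite{ST13}, Caragiannis and Voudouris \cite{CV16}, and Christodoulou, Sgouritsa, and Tang \cite{CST16} have treated wider classes of equilibria and environments. In particular, coarse correlated equilibria on one link achieve $1/2$ of the optimum \cite{CV16}. Our general guarantee follows their method of adding one deviation inequality for each client. Recent papers study learning in the repeated game \cite{BM26} and more efficient pricing rules \cite{CFS26}. In these models the allocation is a function of the current bids alone, so the effect studied here cannot arise.

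Schedulers with memory are known to be open to manipulation. Bali et al. \cite{BMZF07} have observed that on-off traffic can disrupt the proportional fair scheduler, and Racic et al. \cite{RMCL08} have shown how rogue devices can capture most of its time slots. Fikioris, Banerjee, and Tardos \cite{FBT23} have given guarantees for strategic agents under dynamic max-min fairness. These works involve no payments. We are not aware of an earlier efficiency bound for WT with time-varying bids.

Finally, our analysis leads to all-pay auctions with complete information. The mixed strategy that we use within one period is the standard symmetric equilibrium of such an auction; see Baye, Kovenock, and de Vries \cite{BKV96} and Barut and Kovenock \cite{BK98}. The arguments about the ends of the supports in Lemma \ref{lemma:rents} are also adapted from this literature, for which see Siegel \cite{S09}. In our setting the values of the prizes are not given. They are determined by the long-term outcome of the scheduler.

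\section{System Model and the Repeated Game}
\label{section:model}

There are $N\geq2$ clients, and time is divided into periods $t=1,2,\dots$ of $\tau$ slots. Each client has one new packet per period, which expires at the end of the period. The AP makes one transmission per slot, and a transmission for client $n$ succeeds with probability $p_n>0$. Thus, the packet of client $n$ in period $t$ needs $G_n(t)$ transmissions, where the $G_n(t)$ are independent and geometric with mean $1/p_n$. Under a priority order, client $n$ receives
\[
x_n(t)=\min\Big\{G_n(t),\Big(\tau-\sum_{k\text{ ahead of }n}G_k(t)\Big)^+\Big\}
\]
slots. Only the first $\tau$ clients in the order can receive any.

A set in a subscript denotes a sum, as in $x_S(t)=\sum_{n\in S}x_n(t)$. Let $F(S):=\E\min\{\tau,G_S\}$ and $f_n:=F(\{n\})\in[1,\tau]$. By concavity,
\begin{equation}
f_nR/\tau\leq\E\min\{G_n,R\}\leq R,\quad\text{for }0\leq R\leq\tau.
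\label{eq:concave}
\end{equation}
A client that receives $w_n$ slots per period on average, called its \emph{workload}, has delivery ratio $p_nw_n$. A vector $w\geq0$ of workloads is feasible if and only if $w_S\leq F(S)$ for all $S$ \cite{HBK09}. We call $S$ \emph{tight} for $w$ if equality holds. Every initial segment of a priority order is tight for the mean service vector of that order.

\begin{lemma}\label{lemma:greedy}
Let $a\geq0$. If all sets $\{n:a_n\geq\alpha\}$ are tight for $m$, then $\sum_na_nm_n\geq\sum_na_nw_n$ for every feasible $w$.
\end{lemma}
\begin{IEEEproof}
Write $\sum_na_nw_n=\int_0^\infty w_{\{n:a_n\geq\alpha\}}\,d\alpha$, and likewise for $m$.
\end{IEEEproof}

The utility $U_n$ of client $n$ is a function of its delivery ratio. We assume that it is continuous, concave, and strictly increasing on $[0,1]$, differentiable on $(0,1]$, and that $U_n(0)=0$. We write $V_n(w):=U_n(\min\{p_nw,1\})$, and let $\OPT$ be the maximum of $\sum_nV_n(w_n)$ over feasible $w$.

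We now describe the game. At the beginning of period $t$, the clients simultaneously choose bids $\rho_n(t)\geq0$ and pay them. A bid may depend on the entire past, on private randomness, and on a public signal $Z(t)$. The signals are i.i.d., take finitely many values, and are independent of the channels. Define
\begin{gather*}
u_n(t):=1+\sum_{i<t}x_n(i),\\
w_n(t):=\frac{u_n(t)}{t},\qquad s_n(t):=\frac{\rho_n(t)}{w_n(t)}.
\end{gather*}
The initial value $1$ only avoids division by zero. We call $s_n(t)$ the \emph{price} offered by client $n$. A client knows its own counter, so choosing a bid is the same as choosing a price. The WT policy sorts clients by increasing $u_n(t)/\rho_n(t)$, that is, by decreasing price. Ties favor the smaller index.

The payoff of client $n$ is $J_n:=V_n(w_n)-P_n$, where
\[
w_n:=\liminf_{t\to\infty}w_n(t),\quad
P_n:=\limsup_{T\to\infty}\frac1T\sum_{t\leq T}\rho_n(t).
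\]
A strategy profile is a \emph{Nash equilibrium} if no client can increase $\E J_n$ by changing its own strategy. The \emph{efficiency} of a profile is $\E\sum_nV_n(w_n)/\OPT$.

As usual in repeated games, threats of punishment can sustain collusion. Statements about all equilibria therefore need a restriction that excludes such threats. We use the following one, and relax it in Section \ref{section:general}.

\begin{definition}
A profile is \emph{stationary} if, given $Z(t)$, each client draws its price independently of everything else, from a distribution with finite mean that depends only on the client and on $Z(t)$. A \emph{stationary equilibrium} is a stationary profile that is a Nash equilibrium. Deviations need not be stationary.
\end{definition}

In a stationary profile, the pairs $(s(t),x(t))$ are i.i.d. With $\sigma_n:=\E s_n(t)$, we thus have $w_n=\E x_n(t)$ and
\begin{equation}
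J_n=V_n(w_n)-w_n\sigma_n.
\label{eq:payoff}
\end{equation}

All statements about sample paths hold with probability one. We often use the strong law for martingales: the sum of $T$ uniformly bounded martingale differences is $o(T)$.

\section{An Inefficient Equilibrium}
\label{section:example}

\subsection{Construction}

In each period, the public signal selects $\tau+1$ clients, which compete with random prices while the others bid zero. We choose the distribution of prices so that no client can obtain more than $s/c$ slots in expectation by offering the price $s$.

\begin{theorem}\label{theorem:equilibrium}
Suppose all clients have the same reliability $p$. Suppose $c>0$ and $w^*$ satisfy $\sum_nw_n^*=\tau$ and
\begin{equation}
0<w_n^*\leq\frac{\tau}{\tau+1},\quad V_n'(w_n^*)=2cw_n^*,\quad\forall n.
\label{eq:balance}
\end{equation}
Then there is a stationary equilibrium in which client $n$ has workload $w_n^*$ and average payment $c(w_n^*)^2$.
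\end{theorem}
\begin{IEEEproof}
Let $f$ be the common value of the $f_n$. Let $\pi_k$ be the mean service of a client that has $k$ clients ahead of it, so that $f=\pi_0\geq\pi_1\geq\dots\geq\pi_\tau=0$. Define
\[
g(y):=\sum_{k=0}^{\tau}\binom{\tau}{k}(1-y)^ky^{\tau-k}\pi_k,\quad 0\leq y\leq1.
\]
This polynomial is non-decreasing, with $g(0)=0$ and $g(1)=f$. Hence it is strictly increasing.

The numbers $w_n^*(\tau+1)/\tau$ lie in $[0,1]$ and sum to $\tau+1$. Such a vector is a convex combination of indicator vectors of sets of size $\tau+1$. We can therefore let $Z(t)$ be a random set of $\tau+1$ clients that contains client $n$ with probability $w_n^*(\tau+1)/\tau$. Each member $n$ of $Z(t)$ draws $Y_n$ uniformly from $[0,1]$ and offers the price $cg(Y_n)$. All other clients offer zero.

A member with $Y_n=y$ receives $g(y)$ slots in expectation. The members always fill the period, so $\E g(Y_n)=\tau/(\tau+1)$ by symmetry. Thus $w_n=w_n^*$ and $\sigma_n=cw_n^*$. By (\ref{eq:payoff}), the payoff is $V_n(w_n^*)-c(w_n^*)^2$.

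Now let client $n$ use any strategy. In each period there are at least $\tau$ members other than $n$, and their prices do not depend on the past. If client $n$ offers $cg(y)$, it receives at most $g(y)$ slots in expectation. If it offers more than $cf$, it receives at most $f$. Let $m_n(t)$ be its expected service given the past, the signal, and its own bid. In both cases $m_n(t)\leq s_n(t)/c$, that is,
\begin{equation}
\rho_n(t)\geq c\,w_n(t)\,m_n(t).
\label{eq:cost}
\end{equation}
By the strong law, the time average of $m_n(t)$ has lower limit $w_n$. Since $w_n(t)$ also has lower limit $w_n$, (\ref{eq:cost}) gives $P_n\geq cw_n^2$. Hence $J_n\leq V_n(w_n)-cw_n^2$. The right side is concave in $w_n$, and by (\ref{eq:balance}) it is maximized at $w_n^*$.
\end{IEEEproof}

For $0<\gamma\leq1$, let $\mathcal I(\gamma)$ be the instance with a common reliability $p$ and
\[
V_1(w)=w,\qquad V_n(w)=\gamma w,\quad n\geq2,
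\]
on $[0,1/p]$. Giving client 1 the highest priority shows that $\OPT\geq f$, where $f=(1-(1-p)^\tau)/p$. Also, $\OPT\leq\tau$. The ratio $\tau/f$ equals $1$ if $\tau=1$, tends to $1$ as $p\to0$, and never exceeds $\tau$. Theorem \ref{theorem:equilibrium} applies whenever $(N-1)\gamma\geq\tau$, with $w_1^*=\tau/(1+(N-1)\gamma)$ and $w_n^*=\gamma w_1^*$ for $n\geq2$.

\begin{corollary}\label{corollary:example}
Let $N\geq(\tau+1)^2$ and $\gamma=1/(1+\sqrt N)$. Then $\mathcal I(\gamma)$ has a stationary equilibrium with efficiency at most
\[
\frac{\tau}{f}\cdot\frac{2}{1+\sqrt N}.
\]
\end{corollary}
\begin{IEEEproof}
We have $(N-1)\gamma=\sqrt N-1\geq\tau$ and $w_1^*=\tau/\sqrt N$. The total utility is $w_1^*+\gamma(\tau-w_1^*)=2\tau/(1+\sqrt N)$.
\end{IEEEproof}

Linearity is not essential here. For $0<\alpha<1$, the strictly concave utilities $2c(w_n^*)^{2-\alpha}w^\alpha/\alpha$ satisfy (\ref{eq:balance}) with the same $w^*$. They converge uniformly to the linear ones as $\alpha\to1$.

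\subsection{Slower Updates and Finite Memory}

The AP might require clients to hold their bids for a while, or it might discount old service. We show that the example survives any fixed holding time, and survives slow discounting approximately.

\begin{theorem}\label{theorem:robust}
Assume the hypotheses of Theorem \ref{theorem:equilibrium}.

(i) Suppose bids must be constant within consecutive rounds of $L$ periods, for a fixed $L$. There is still a Nash equilibrium with workloads $w^*$.

(ii) Suppose bids may change in every period, but the AP ranks clients by $\rho_n(t)/\hat w_n(t)$, where $\hat w_n(1)=1$ and
\[
\hat w_n(t+1)=(1-\beta)\hat w_n(t)+\beta x_n(t),\quad0<\beta<1.
\]
There is a profile with workloads $w^*$ from which no client can gain more than $c\beta\tau^2/2$. This holds even if a deviation is credited with the upper limit of its finite-horizon payoffs.
\end{theorem}
\begin{IEEEproof}
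(i) Draw the set $Z$ and the variables $Y_n$ once per round. In a round that starts at $t_0$, member $n$ bids $cg(Y_n)(u_n(t_0)+L\tau)/t_0$. Throughout the round, its price is $cg(Y_n)$ times a factor between $1$ and $(1+L/t_0)(1+L\tau/u_n(t_0))$.

Suppose all clients follow this rule. The factors are bounded, so in each round every client comes first with probability bounded away from zero. Hence all counters tend to infinity, and all factors tend to $1$. The priority order then agrees with the order of the $Y_n$ outside a set of rounds of density zero. Workloads and payments are therefore those of Theorem \ref{theorem:equilibrium}.

Suppose client $n$ deviates and bids $\rho$ in some round. Its price in that round is at most $\rho(t_0+L)/u_n(t_0)$, and every other member $k$ has price at least $cg(Y_k)$. So (\ref{eq:cost}) holds with $u_n(t_0)/(t_0+L)$ in place of $w_n(t)$, and with $m_n(t)$ conditioned on the start of the round. As before, $P_n\geq cw_n^2$, and the deviation is not profitable.

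(ii) Use the prices of Theorem \ref{theorem:equilibrium}, now measured relative to $\hat w_n(t)$. We drop the subscript $n$ and write $\langle\cdot\rangle$ for an average over the first $T$ periods. Summing the recursion gives $\langle\hat w\rangle=\langle x\rangle+o(1)$. Thus workloads and payments are unchanged when nobody deviates.

For a deviating client, (\ref{eq:cost}) holds with $\hat w$, so $\langle\rho\rangle\geq c\langle\hat wx\rangle-o(1)$. Summing the identity
\[
\hat w(t+1)^2-\hat w(t)^2=2\beta\hat w(x-\hat w)+\beta^2(x-\hat w)^2
\]
gives $\langle\hat wx\rangle\geq\langle\hat w^2\rangle-\beta\tau^2/2-o(1)$. Since $\langle\hat w^2\rangle\geq\langle x\rangle^2-o(1)$, we obtain
\[
V(\langle x\rangle)-\langle\rho\rangle\leq V(w^*)-c(w^*)^2+c\beta\tau^2/2+o(1).
\]
\end{IEEEproof}

\section{Efficiency of Stationary Equilibria}
\label{section:stationary}

We return to the game of Section \ref{section:model}, with arbitrary reliabilities. We first show that, in every stationary equilibrium, each period is an all-pay auction. We then bound the efficiency from both sides.

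\subsection{Reduction to an All-Pay Auction}

Fix a stationary equilibrium, and consider only signal values $z$ of positive probability. Let $g_n(s|z)$ be the mean service of client $n$ if it offers the price $s$ when the signal is $z$. This is non-decreasing in $s$.

\begin{lemma}\label{lemma:auction}
We have $w_n>0$ for all $n$. Let $v_n:=V_n'(w_n)$ and $c_n:=(v_n-\sigma_n)/w_n$. Then $c_n\geq0$, and almost every price that client $n$ offers at signal $z$ maximizes $c_ng_n(s|z)-s$ over $s\geq0$.
\end{lemma}
\begin{IEEEproof}
Let client $n$ offer a large price $s$ with probability $\epsilon$, and zero otherwise. It obtains some workload $w'>0$, and its payoff is at least $w'(V_n(f_n)/f_n-\epsilon s)$. This is positive for small $\epsilon$, so $w_n>0$.

Consider any other stationary rule for client $n$, with workload $w'$ and mean price $\sigma'$. Let the client use it with probability $\epsilon$ in each period. By (\ref{eq:payoff}), the derivative of the payoff at $\epsilon=0$ is $(v_n-\sigma_n)(w'-w_n)-w_n(\sigma'-\sigma_n)$. This cannot be positive, so
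\[
c_nw'-\sigma'\leq c_nw_n-\sigma_n.
\]
Rules that differ from the equilibrium rule at only one signal value give the claim about maximizers. The rule that always offers zero has $w'\leq w_n$ and gives $\sigma_n\leq c_n(w_n-w')$. If $c_n<0$, this forces $\sigma_n=0$, and then $c_n=v_n/w_n\geq0$, a contradiction.
\end{IEEEproof}

We call $r_n(z):=\max_s\{c_ng_n(s|z)-s\}\geq0$ the \emph{rent} of client $n$ at $z$. Its mean is $r_n=c_nw_n-\sigma_n$. Therefore
\begin{equation}
v_n=2c_nw_n-r_n=2\sigma_n+r_n,\qquad 0\leq r_n\leq c_nw_n.
\label{eq:marginal}
\end{equation}
Let $\bar s_n(z)\leq c_nf_n$ be the top of the support of the price of client $n$ at $z$. For a number $R\in[0,\tau]$, define $\psi_n(R):=c_n\E\min\{G_n,R\}$.

\begin{lemma}\label{lemma:rents}
Condition on the signal $z$.

(i) At most $\tau$ clients have positive rent.

(ii) For each $n$ there is a random $R\in\{0,\dots,\tau\}$ such that
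\begin{align*}
\E\psi_n(R)&\geq r_n(z)+\bar s_n(z),\\
\E\psi_k(R)&\leq r_k(z)+\bar s_n(z),\quad\forall k.
\end{align*}
\end{lemma}
\begin{IEEEproof}
(i) Suppose all clients in a set $S$ of size $\tau+1$ have positive rent. The last of them in the priority order receives nothing. So, at almost every price that it offers, each of them avoids being last in $S$ with probability bounded away from zero. Let $a$ be the lowest point of the union of their supports. If some of them have an atom at $a$, the one among these with the largest index is last whenever it offers $a$. Otherwise, take a client whose support contains $a$. Its probability of being last tends to $1$ as its price decreases to $a$. Both cases are contradictions.

(ii) Let $R:=(\tau-G_H)^+$, where $H$ is the set of clients other than $n$ whose prices exceed $\bar s_n(z)$. At any price in its support, client $n$ finds at most $R$ slots available. Letting this price approach $\bar s_n(z)$ through maximizers gives the first inequality. Any client $k$ that offers slightly more than $\bar s_n(z)$ finds at least $R$ slots available. This gives the second.
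\end{IEEEproof}

\subsection{The Worst Equilibrium}

\begin{theorem}\label{theorem:sharp}
Let $e(N,\tau)$ be the infimum of the efficiency over all reliabilities, all utilities, and all stationary equilibria. For every fixed $\tau$,
\[
\lim_{N\to\infty}\sqrt N\,e(N,\tau)=2.
\]
\end{theorem}
\begin{IEEEproof}
Corollary \ref{corollary:example}, with $p\to0$, shows that $e(N,\tau)\leq2/(1+\sqrt N)$ for large $N$. For the converse, we bound separately the utility of the $\tau$ clients with the highest marginal utilities and the utility of the rest.

Fix $0<\delta\leq1/(2\tau)$. The constants in $O(\cdot)$ depend only on $\tau$ and $\delta$. If all $c_n$ vanish, so do all $v_n$, and the efficiency is $1$. Otherwise, we scale utilities and prices so that $\max_nc_nf_n=1$. Let client $m$ attain this maximum.

Let $\Lambda:=\sum_nv_nw_n$, and let $\Lambda^*$ be the maximum of $\sum_nv_ny_n$ over feasible $y$. With $W:=\sum_nV_n(w_n)$, concavity gives $W\geq\Lambda$ and $\OPT\leq W+\Lambda^*-\Lambda$. The efficiency is thus at least $\Lambda/\Lambda^*$.

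By Lemma \ref{lemma:greedy}, $\Lambda^*$ is attained by the mean service vector $y$ of a priority order. This vector is supported on a set $B$ of $\tau$ clients. By (\ref{eq:marginal}), $v_ny_n\leq2c_nw_nf_n\leq2w_n$. The Cauchy--Schwarz inequality and $y_B\leq\tau$ now give
\begin{equation}
\sum_{n\in B}v_nw_n\geq\frac12\sum_{n\in B}v_n^2y_n\geq\frac{(\Lambda^*)^2}{2\tau}.
\label{eq:top}
\end{equation}
We may assume $\Lambda\leq2\Lambda^*/\sqrt N$, since otherwise there is nothing to prove. Then (\ref{eq:top}) yields $\Lambda^*\leq4\tau/\sqrt N$ and $\Lambda\leq8\tau/N$.

Call client $n$ \emph{strong} if $c_n\geq(1-\delta)/\tau$, and \emph{weak} otherwise. Since $c_nw_n^2\leq v_nw_n\leq\Lambda$, every strong client satisfies
\begin{equation}
w_n\leq4\tau/\sqrt N.
\label{eq:small}
\end{equation}
We have $1/\tau\leq c_m\leq1$. So client $m$ is strong, and $r_m\leq c_mw_m\leq4\tau/\sqrt N$.

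We next show that strong clients use almost all slots. By (\ref{eq:concave}), $\psi_m(R)\geq R/\tau$, and $\psi_n(R)\leq(1-\delta)R/\tau$ for weak $n$. Lemma \ref{lemma:rents}(ii) gives
\[
\bar s_n(z)\leq(1-\delta)\big(r_m(z)+\bar s_n(z)\big).
\]
Thus no weak client offers more than $r_m(z)/\delta$. By offering slightly more than this, client $m$ finds available at least the slots that strong clients do not use in equilibrium. If $S$ is the set of strong clients, it follows that
\[
r_m(z)\geq\frac{\tau-\E[x_S\mid z]}{\tau}-\frac{r_m(z)}{\delta}.
\]
Averaging over $z$ gives $w_S\geq\tau-O(N^{-1/2})$.

We now control the rents. Each vector $(\psi_n(1),\dots,\psi_n(\tau))$ lies in $[0,1]^\tau$. Partition this cube into $\lceil1/\delta\rceil^\tau$ cells of side at most $\delta$. Let $D$ consist of the strong clients outside $B$ whose cell contains at least $\tau+1$ clients. Only $O(1)$ strong clients are left out, so (\ref{eq:small}) gives $w_D\geq\tau-O(N^{-1/2})$.

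Let $n\in D$, and fix $z$. By Lemma \ref{lemma:rents}(i), some client $k$ in the cell of $n$ has $r_k(z)=0$. By Lemma \ref{lemma:rents}(ii), $r_n(z)\leq\delta$. Since at most $\tau$ rents are positive at each $z$, we conclude that $\sum_{n\in D}r_n\leq\tau\delta$.

For $n\in D$, put $d_n:=v_n/(2c_n)=w_n-r_n/(2c_n)$. Then $0\leq d_n\leq w_n$. Also, $1/(2c_n)\leq\tau$, so $d_D\geq w_D-\tau^2\delta$. For large $N$,
\begin{equation}
\sum_{n\in D}v_nw_n\geq\sum_{n\in D}2c_nd_n^2\geq\frac{2(1-\delta)}{\tau}\cdot\frac{d_D^2}{N}\geq\frac{2\tau\kappa}{N},
\label{eq:rest}
\end{equation}
where $\kappa:=(1-\delta)(1-\tau\delta-O(N^{-1/2}))^2$. Adding (\ref{eq:top}) and (\ref{eq:rest}),
\[
\Lambda\geq\frac{(\Lambda^*)^2}{2\tau}+\frac{2\tau\kappa}{N}\geq\frac{2\sqrt\kappa}{\sqrt N}\,\Lambda^*.
\]
Letting $N\to\infty$ and then $\delta\to0$ completes the proof.
\end{IEEEproof}

\subsection{The Best Equilibrium}

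In the example, the order of the loss cannot be improved by selecting another stationary equilibrium, whatever public signal is used.

\begin{theorem}\label{theorem:best}
Let $\gamma=1/(1+\sqrt N)$. Every stationary equilibrium of $\mathcal I(\gamma)$ has efficiency at most $(\tau/f)\cdot5/(\sqrt N-1)$.
\end{theorem}
\begin{IEEEproof}
Since $v_1=1$, (\ref{eq:marginal}) gives $\sigma_1\leq1/2$. Some client $n\geq2$ has $w_n\leq\tau/(N-1)$, and hence $J_n\leq\gamma\tau/(N-1)$. We let this client imitate client 1 occasionally. With probability $\gamma$, it draws $s'$ from the price distribution of client 1 at the current signal and offers $s'+\epsilon$. Otherwise it offers zero.

Let $H(\cdot|z)$ be the distribution function of the price of client 1. When that price is at most $s'$, every client ahead of $n$ would also have been ahead of client 1 at the price $s'$. Since reliabilities are equal,
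\[
g_n(s'+\epsilon|z)\geq H(s'|z)\,g_1(s'|z).
\]
Given $z$, the two factors are non-decreasing in $s'$, so their covariance is non-negative. The first has mean at least $1/2$. The deviation therefore has workload at least $\gamma w_1/2$, and its mean price is at most $\gamma(1/2+\epsilon)$. Letting $\epsilon\to0$ in (\ref{eq:payoff}), we get $\gamma^2w_1/4\leq\gamma\tau/(N-1)$. Thus $w_1\leq4\tau/(\sqrt N-1)$. The total utility is at most $w_1+\gamma\tau\leq5\tau/(\sqrt N-1)$.
\end{IEEEproof}

\section{Beyond Stationary Strategies}
\label{section:general}

In a stationary profile, the other clients hold their prices fixed when one client deviates. They could instead hold their bids fixed, and their behavior could be correlated or fail to converge. We now show that the loss persists in all these cases.

The \emph{on-off strategy} $(b,\phi)$ bids $b$ with probability $\phi<1$ and zero otherwise, using a fresh coin in each period. Consider the play generated by an arbitrary profile. A \emph{replay} for client $n$ runs WT again with the same variables $G_k(t)$, but with client $n$ using an on-off strategy. In the \emph{bid replay}, the other clients repeat their original bids. In the \emph{price replay}, they repeat their original prices. Quantities in a replay are marked with primes.

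\begin{definition}
A play is \emph{stable} if, for each client, there is a kind of replay in which no on-off strategy increases its expected payoff.
\end{definition}

Call a profile \emph{open-loop} if all bids, or all prices, depend only on time, public signals, and private randomness. Every open-loop Nash equilibrium is stable, because the corresponding replay is what a deviation would actually produce. In particular, stationary equilibria are stable.

\subsection{The Value of an On-Off Strategy}

In a bid replay, the deviating client lowers the counters of other clients and thereby raises their prices. The next lemma shows that this effect does not build up over time.

\begin{lemma}\label{lemma:replay}
In a bid replay for client $n$, we have $u_k'(t)\geq(1-\phi)u_k(t)-o(t)$ for all $k\neq n$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda:=1-\phi$. For $0<\alpha\leq\lambda$, define
\[
A=A(\alpha,t):=\{k\neq n:u_k'(t)<\alpha u_k(t)\}.
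\]
We claim that $x_A'(t)\geq x_A(t)$ if client $n$ is off in period $t$. The replay multiplies prices in $A$ by more than $1/\alpha$. It multiplies the other prices by at most $1/\alpha$, and sets that of client $n$ to zero. So if $k\in A$ is ahead of $j\notin A$ in the original order, it is also ahead in the replay. (If both original prices are zero, they stay zero and the tie is broken as before.)

Suppose $x_A'(t)<x_A(t)$. Both runs use the same total number of slots. Hence there are $k\in A$ and $j\notin A$ with $x_k'<x_k$ and $x_j'>x_j$. In the original run, $k$ is served and $j$ is not completed, so $k$ is ahead of $j$. In the replay, $j$ is served and $k$ is not completed, so $j$ is ahead of $k$. This contradiction proves the claim.

Now consider the potential
\begin{align*}
\Psi(t)&:=\sum_{k\neq n}\int_0^\lambda\big(\alpha u_k(t)-u_k'(t)\big)^+d\alpha\\
&=\sum_{k\neq n}\frac{[(\lambda u_k(t)-u_k'(t))^+]^2}{2u_k(t)}.
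\end{align*}
With $a=\alpha u_k-u_k'$ and $d=\alpha x_k-x_k'$, we have $|d|\leq\tau$ and
\[
(a+d)^+-a^+\leq d\,\one\{a>0\}+|d|\,\one\{|a|\leq\tau\}.
\]
By the claim, the first terms contribute at most
\[
\big(\lambda-\one\{n\text{ is off}\}\big)\int_0^\lambda x_{A(\alpha,t)}(t)\,d\alpha
\]
to $\Psi(t+1)-\Psi(t)$. The integral is bounded and independent of the current coin. These expressions are thus bounded martingale differences, and their sum is $o(T)$.

The set of $\alpha$ with $|a|\leq\tau$ has length at most $2\tau/u_k$, and it is empty unless $u_k'\leq u_k+\tau$. So the second term contributes at most $2\tau(\tau+2)(x_k+x_k')/(u_k+u_k')$ for client $k$. Here $x_k+x_k'$ is the increment of $u_k+u_k'$ and is bounded, so the sum over $T$ periods is $O(\log T)$. Hence $\Psi(T)=o(T)$. The lemma follows because $u_k(T)=O(T)$.
\end{IEEEproof}

Fix a price $s>0$. In the original play, let $R(t)$ be the number of slots in period $t$ that are not used by clients with price at least $s$. Define the random variable
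\[
h:=\liminf_{T\to\infty}\frac1{\tau T}\sum_{t\leq T}R(t)\in[0,1].
\]

\begin{lemma}\label{lemma:onoff}
In a stable play, for all $n$ and $0\leq\phi<1$,
\[
\E J_n\geq\E V_n(\phi f_nh)-\frac{\phi^2f_ns}{1-\phi}.
\]
\end{lemma}
\begin{IEEEproof}
The case $\phi=0$ is clear. Let $\phi>0$, $y:=\phi f_n$, and $0<\alpha<1-\phi$. Let client $n$ use the on-off strategy with $b:=sy/\alpha$. Its average payment is $\phi^2f_ns/\alpha$. It suffices to show $w_n'\geq yh$ in both kinds of replay, and then let $\alpha\to1-\phi$.

Let $A(t):=A(\alpha,t)$ in the bid replay, and $A(t):=\emptyset$ in the price replay. If $k\in A(t)$, Lemma \ref{lemma:replay} gives $(1-\phi-\alpha)u_k(t)\leq o(t)$, and hence $u_k'(t)=o(t)$. So, up to time $T$, a client belongs to $A(t)$ only while its replay counter is $o(T)$. Therefore $\sum_{t\leq T}x'_{A(t)}(t)=o(T)$.

Let $H(t):=\{k\neq n:s_k(t)\geq s\}$, and define
\[
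\xi(t):=\one\{n\text{ is on}\}\min\{G_n(t),(\tau-G_{H(t)}(t))^+\}.
\]
If client $n$ is on and $w_n'(t)\leq y$, its price is at least $s/\alpha$. Only clients in $H(t)\cup A(t)$ can then be ahead of it. Thus,
\begin{equation}
w_n'(t)\leq y\ \Rightarrow\ x_n'(t)\geq\xi(t)-x'_{A(t)}(t).
\label{eq:catchup}
\end{equation}
By (\ref{eq:concave}), the mean of $\xi(t)$ over the coin and $G_n(t)$ is at most $y$, and at least $y(\tau-G_{H(t)}(t))^+/\tau\geq yR(t)/\tau$. The strong law gives
\[
yhT-o(T)\leq\sum_{t\leq T}\xi(t)\leq yT+o(T).
\]
Given $T$, let $t_0$ be the last $t\leq T$ with $w_n'(t)>y$, or $0$ if there is none. By (\ref{eq:catchup}),
\[
u_n'(T)\geq yt_0+\sum_{t_0<t<T}\xi(t)-o(T)\geq\sum_{t\leq T}\xi(t)-o(T).
\]
Hence $w_n'\geq yh$.
\end{IEEEproof}

Lemma \ref{lemma:onoff} is useful when $h$ is large. When $h$ is small, most slots are sold at high prices, and the next lemma bounds the resulting payments.

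\begin{lemma}\label{lemma:payment}
Let $a_k(T)$ be the number of slots that client $k$ receives in periods $t\leq T$ with $s_k(t)\geq s$. Then
\[
\frac1T\sum_{t\leq T}\rho_k(t)\geq\frac{s}{2\tau}\Big(\frac{a_k(T)}{T}\Big)^2-o(1).
\]
\end{lemma}
\begin{IEEEproof}
In each such period, $\rho_k(t)\geq su_k(t)/t\geq s\,a_k(t-1)x_k(t)/(\tau T)$. The sum of $2a_k(t-1)x_k(t)+x_k(t)^2$ over these periods is $a_k(T)^2$, and the squares contribute only $O(T)$.
\end{IEEEproof}

\subsection{Efficiency of Stable Plays}

\begin{theorem}\label{theorem:general}
(i) For all $N$, $\tau$, reliabilities, and utilities, every stable play has efficiency at least $1/(8\sqrt N)$.

(ii) Every stable play of $\mathcal I(N^{-1/4})$ has efficiency at most $9(\tau/f)^{3/2}N^{-1/4}$.
\end{theorem}
\begin{IEEEproof}
Write $\bar h:=\E h$.

(i) Let $w^\circ$ attain $\OPT$. Set $s:=\sqrt N\,\OPT/\tau$ and $\theta:=1/(4\sqrt N)$. Apply Lemma \ref{lemma:onoff} to client $n$ with $\phi=\theta w_n^\circ/f_n\leq\theta$. By concavity,
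\[
\E J_n\geq\theta\bar h\,V_n(w_n^\circ)-\frac{\theta^2sw_n^\circ}{1-\theta}.
\]
The upper limit of $\sum_ka_k(T)/T$ is $\tau(1-h)$. Lemma \ref{lemma:payment} and the Cauchy--Schwarz inequality thus give $\sum_kP_k\geq s\tau(1-h)^2/(2N)$. The total utility is $\sum_n(J_n+P_n)$, and $\sum_nw_n^\circ\leq\tau$. By Jensen's inequality, the efficiency is at least
\begin{align*}
&\theta\bar h+\frac{(1-\bar h)^2}{2\sqrt N}-\frac{\theta^2\sqrt N}{1-\theta}\\
&\qquad\geq\theta-\theta^2\sqrt N\Big(\frac12+\frac43\Big)\geq\frac\theta2,
\end{align*}
where we have minimized over $\bar h$ and used $\theta\leq1/4$.

(ii) Let $\gamma=N^{-1/4}$ and $s:=N^{1/4}$. Some client $n\geq2$ has $\E w_n\leq\tau/(N-1)\leq2\tau/N$. Lemma \ref{lemma:onoff}, with $\phi=\gamma\bar h/(4s)\leq1/4$, gives
\[
\frac{2\gamma\tau}{N}\geq\E J_n\geq\gamma\phi f\bar h-2\phi^2fs=\frac{\gamma^2\bar h^2f}{8s}.
\]
Hence $\bar h\leq4\sqrt{\tau/f}\,N^{-1/4}$.

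Client 1 receives at most $R(t)$ slots in a period in which its price is below $s$. So the upper limit of $a_1(T)/T$ is at least $w_1-\tau h$. Since $\E J_1\geq0$, Lemma \ref{lemma:payment} and Jensen's inequality give
\[
\E w_1\geq\E P_1\geq\frac{s}{2\tau}\big[(\E w_1-\tau\bar h)^+\big]^2.
\]
If $\E w_1\geq2\tau\bar h$, this implies $\E w_1\leq8\tau/s$. In either case, $\E w_1\leq8\tau\sqrt{\tau/f}\,N^{-1/4}$. The claim follows because the expected total utility is at most $\E w_1+\gamma\tau$, and $\OPT\geq f$.
\end{IEEEproof}

By Corollary \ref{corollary:example}, part (i) is tight up to a constant factor for $N\geq(\tau+1)^2$. Theorem \ref{theorem:equilibrium} provides a stable play for the instance in part (ii) whenever $(N-1)N^{-1/4}\geq\tau$.

\section{A Policy that Remembers Payments}
\label{section:repair}

For fixed positive bids $\rho$, the purpose of WT is to reach the feasible vector $w^\rho$ that maximizes $\sum_n\rho_n\log w_n$. This is the $ACCESS$-$POINT$ problem of \cite{HK10}.

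Already for $\tau=1$ and $N\geq3$, the loss cannot be avoided by another index of the same two quantities. Suppose the AP serves the client with the largest $I(\rho_n(t),w_n(t))$, where $I$ is continuous and strictly increasing in the bid. Suppose also that the workloads converge to $w_n^\rho=\rho_n/\sum_k\rho_k$ for all fixed positive bids. Every client is served infinitely often, so the limiting indices are equal. Thus $I(sw,w)=I(sw',w')$ whenever $w+w'<1$, and hence for all $w,w'\in(0,1)$. The index is then an increasing function of the price, and it ranks clients as WT does.

It does help to remember the bids. Let $\bar\rho_n(t):=\frac1t\sum_{i\leq t}\rho_n(i)$, and let the AP sort clients by increasing $u_n(t)/\bar\rho_n(t)$. This policy agrees with WT for fixed bids, and it needs no knowledge of the channels.

\begin{theorem}\label{theorem:repair}
Under this policy, if $\bar\rho_n(t)$ converges to a constant $\rho_n>0$ for every $n$, then $w(t)$ converges to $w^\rho$.
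\end{theorem}
\begin{IEEEproof}
The proof of Theorem 6 in \cite{HK10} shows that every set $\{n:w_n^\rho/\rho_n\leq\alpha\}$ is tight for $w^\rho$. Let $m(t)$ be the mean service vector of the order used in period $t$. The vectors $m(t)$ and $w^\rho$ have the same sum. For large $t$, apply Lemma \ref{lemma:greedy} with the weights $M-u_n(t)/\bar\rho_n(t)$, and again with the weights $M-w_n^\rho/\rho_n$, where $M$ is large enough to make them non-negative. We obtain
\[
\sum_n\frac{u_n(t)}{\bar\rho_n(t)}(m_n(t)-w_n^\rho)\leq0\leq\sum_n\frac{w_n^\rho}{\rho_n}(m_n(t)-w_n^\rho).
\]
Let $\Delta_n(t):=u_n(t)-tw_n^\rho$. Since $\bar\rho_n(t)\to\rho_n$, it follows that $\sum_n\Delta_n(t)(m_n(t)-w_n^\rho)/\rho_n\leq o(t)$. Hence $Q(t):=\sum_n\Delta_n(t)^2/\rho_n$ satisfies
\[
Q(t+1)-Q(t)\leq o(t)+2\sum_n\frac{\Delta_n(t)}{\rho_n}(x_n(t)-m_n(t)).
\]
The last terms are martingale differences of size $O(t)$. Their sum is $o(T^2)$, by Azuma's inequality and the Borel--Cantelli lemma. Thus $Q(T)=o(T^2)$, and $w(T)\to w^\rho$.
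\end{IEEEproof}

Among such plays, payoffs depend only on the average payments. They are the payoffs of the game with constant bids.

\section{Concluding Remarks}
\label{section:conclusion}

We have studied the weighted transmission policy when strategic clients may change their bids while it runs. For each fixed period length, the worst-case efficiency of stationary equilibria is $(2+o(1))/\sqrt N$, and on some instances all stationary equilibria have efficiency of this order. For stable plays, the worst-case order is the same. The loss arises because the scheduler compares the current bid with accumulated service. Comparing accumulated payments with accumulated service restores the intended allocation when average payments converge to positive constants.

Two questions remain open. Our bounds place the efficiency of the best stable play, on the worst instance, between orders $N^{-1/2}$ and $N^{-1/4}$. Also, we have not analyzed schedulers whose memory is short compared with the interval between bid updates.

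\end{document}
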